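# A Sharp Simulation Threshold for Exact Black-Box Sampling of Well-Specified MMD Gibbs Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zig-zag sampler of Frazier, Knoblauch, Jewson and Drovandi targets a Gibbs measure with an intractable loss exactly, using two pseudo-observations per step, but it needs unbiased gradients. We determine what exactness costs when the model can only be simulated. Take the squared maximum mean discrepancy (MMD) with a bounded kernel, $n$ observations from a regular well-specified model with true law $P_0$, and a learning rate $\omega\to\infty$ with $\omega=O(n)$. The threshold is then $\alpha^*\omega$ simulations per move, where
$$\alpha^*=\sup_P\ \mathrm{MMD}^2(P,P_0)/\mathrm{KL}(P_0\|P).$$
The lower bound covers all Markov samplers that are exact for every simulator and whose auxiliary variables depend on the model only at the current parameter. Above the threshold, a pseudo-marginal sampler with a suitably centred proposal is exact and has bounded asymptotic variance for bounded functions. That construction is economical in simulations only. We also give a simple bounded, positive and unbiased estimator of the Gibbs weight, which needs no assumption on the model and at most $3\omega+4$ simulations on average for a normalised kernel.

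**Keywords:** Generalised Bayes, Simulation-based inference, Pseudo-marginal MCMC, Lower bounds.

## 1 Introduction

Gibbs measures update a prior through a loss in place of a likelihood (Bissiri et al., 2016). With the squared MMD as the loss, they are defined for any model that can be simulated (Chérief-Abdellatif and Alquier, 2020; Pacchiardi et al., 2024). The loss must then be estimated from pseudo-observations, and exponentiating the estimate introduces bias.

Frazier et al. (2024) compare two responses. Pseudo-marginal MCMC (P-MCMC) with the estimated loss plugged in has a target that depends on the number of pseudo-observations. Their zig-zag sampler has the correct target with only two pseudo-observations per step. However, it needs a bounded unbiased gradient estimate, which they obtain from the model's density or from a differentiable generator. A simulator with discrete output and an intractable likelihood typically offers neither.

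We ask how much of their exactness result survives without gradients. For bounded kernels, exactness survives, but the number of pseudo-observations cannot stay fixed. In regular well-specified models it must grow linearly in the learning rate, for the broad class of samplers in Definition 1. The optimal coefficient is the best constant in a Pinsker inequality between the MMD and the Kullback–Leibler divergence. This constant is global: it can be set by distributions far from both the data and the model.

Section 2 sets up the problem and reviews earlier work. Section 3 gives the lower bound and Section 4 the matching construction. Section 5 evaluates the threshold in two examples, and Section 6 discusses limitations. All proofs are in the Supplement.

## 2 Motivation and Setup

### 2.1 Kernel-based Gibbs measures

Let $\mathcal Y$ be a standard Borel space and $k$ a measurable positive-definite kernel with separable reproducing kernel Hilbert space $\mathcal H$. Write $\psi(u)=k(u,\cdot)$ and $Pf=\int f\,dP$, so that $\mathrm{MMD}(P,R)=\|P\psi-R\psi\|$. The following is in force throughout.

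**Assumption 1.** $\sup_{u,u'}\|\psi(u)-\psi(u')\|=1$.

Every bounded non-constant kernel can be rescaled to satisfy this, which amounts to rescaling $\omega$.

Let $Q$ be the empirical law of the data, and define
$$\phi(u)=\psi(u)-Q\psi,\qquad h(u,u')=\langle\phi(u),\phi(u')\rangle,\qquad \mu_P=P\phi,\qquad S_P=P(\phi\otimes\phi).$$
Then $\|\phi\|\le1$ and $|h|\le1$. The loss and the Gibbs weight of a law $P$ are
$$\mathsf L(P)=\|\mu_P\|^2=\iint h\,dP\,dP,\qquad F(P)=e^{-\omega\mathsf L(P)}.$$
A *simulator* is a Markov kernel $\theta\mapsto P_\theta$ from $\Theta\subseteq\mathbb R^d$ to $\mathcal Y$. Given a prior $\pi$, the target is
$$\pi(d\theta\mid\mathsf L)=Z^{-1}F(P_\theta)\,\pi(d\theta),\qquad Z=\int F(P_\theta)\,\pi(d\theta).$$

We measure closeness of laws by the Wasserstein distance $\Delta(P,R)=\inf\mathbb E\|\psi(U)-\psi(U')\|$, with the infimum over couplings of $P$ and $R$. Equivalently, $\Delta(P,R)$ is the supremum of $Pf-Rf$ over $1$-Lipschitz functions $f$ of $\psi(u)$. It is convex and lies between the MMD and the total variation distance. If $\hat P_j$ is the empirical law of $j$ independent draws from $P$, then $\Delta(\hat P_j,P)\to0$ almost surely, by Varadarajan's theorem.

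### 2.2 Black-box samplers

A *call* at $\theta$ returns a fresh independent draw from $P_\theta$.

**Definition 1.** A *black-box sampler* is a randomised rule that updates a state $(\theta,z)$ to $(\theta',z')$. It sees the simulator only through finitely many calls at adaptively chosen parameter values. It may depend on $k$, $Q$, $\omega$, $\pi$ and any fixed tuning constants. It is *exact* if, for every simulator, it leaves invariant a law of the form
$$\pi(d\theta\mid\mathsf L)\,\Gamma(dz\mid\theta,P_\theta).$$

Thus the auxiliary variable $z$ may depend on the simulator, but only through its law at the current parameter.

A *weight* is an algorithm that makes $N<\infty$ draws from a law $P$ and returns $W\ge0$ with $\mathbb E_PW=F(P)$ for every $P$. P-MCMC with a weight is an exact black-box sampler with $z=W$ (Andrieu and Roberts, 2009). Perfect samplers and Bernoulli factory chains (Gonçalves et al., 2017) fit the definition with no $z$. Methods that differentiate the simulator or control its random numbers are not black-box.

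### 2.3 Research Gap

We make two contributions.

- **C.1** We bound from below the number of calls that an exact black-box sampler makes at the parameter value to which it moves.
- **C.2** We construct bounded weights that attain this bound, including its constant, in regular well-specified models.

The closest exact method is the Poisson estimator (Wagner, 1987; Beskos et al., 2006), recently applied to noisy energies by Sanderski et al. (2026). It is a weight in our sense. Section 4.3 shows that it needs order $\omega^{3/2}$ simulations for bounded variance, even with the best batch size.

Signed alternatives include the block-Poisson estimator (Quiroz et al., 2021) and the Bessel correction of Lu et al. (2026). The latter improves the plug-in error from $O(m^{-1})$ to $O(m^{-2})$ with $m$ simulations, but in general it is not exact for non-Gaussian noise. Jacob and Thiery (2015) study when nonnegative unbiased estimators exist.

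Among lower bounds, Zhang et al. (2020) treat stateless minibatch Metropolis–Hastings. Chatterji et al. (2022), F. Chen et al. (2026) and Ou and Wang (2026) treat stochastic gradient oracles. These are worst-case bounds up to constants, for other forms of access. Our bound holds at each true law and has the exact constant.

## 3 A lower bound for black-box samplers

### 3.1 Maintained assumptions

For a law $R$, define
$$\alpha^*(R)=\sup_{P:\,0<\mathrm{KL}(R\|P)<\infty}\frac{\mathrm{MMD}^2(P,R)}{\mathrm{KL}(R\|P)},\qquad \lambda(R)=\sup_{\|v\|\le1}\mathrm{Var}_R\langle v,\psi\rangle .$$

**Lemma 1.** *For every $R$ and $u\in\mathcal Y$,*
$$\max\{2\lambda(R),\ 0.4\,\|\psi(u)-R\psi\|^2\}\le\alpha^*(R)\le1/2 .$$
*In particular, $\alpha^*(R)\ge1/10$.*

Our three theorems need only Assumption 1. Their two corollaries use a further condition.

**Assumption 2.**

1. The $n$ observations are i.i.d. from $P_0=P_{\theta_0}$, with $\theta_0$ interior to $\Theta$.
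2. There are $c_1,c_2>0$ with $c_1\|\theta-\theta_0\|\le\mathrm{MMD}(P_\theta,P_0)\le c_2\|\theta-\theta_0\|$ on $\Theta$, and $\Delta(P_\theta,P_0)\to0$ as $\theta\to\theta_0$.
3. The prior has a bounded density that is bounded away from zero near $\theta_0$.
4. $\omega\to\infty$ and $\omega=O(n)$.

### 3.2 Applicability of assumptions

Assumption 2 constrains the laws $P_\theta$ and says nothing about the program that generates them. It allows the usual choice $\omega=n$, and it forces $\Theta$ to be bounded.

Assumption 1 is needed for weights to exist, by an argument like that of Jacob and Thiery (2015). For a finitely supported $P$ and any $u$, a weight satisfies
$$F\{(P+\delta_u)/2\}\ge\mathbb E_P[W2^{-N}]>0 .$$
If $\psi$ is unbounded, as for the energy score, the left side can be made arbitrarily small, which is a contradiction.

### 3.3 Main Result

Let $B$ be the number of calls that a transition makes *at the value $\theta'$ where it ends*.

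**Theorem 1.** *Let $P_0$ be any law and $0\le\alpha<\alpha^*(P_0)$. There are $c,\delta>0$, depending only on $(k,P_0,\alpha)$, such that the following hold for every $\omega>0$ and every $Q$ with $\Delta(Q,P_0)\le\delta$.*

*(i) For every prior and simulator, every exact black-box sampler started from its invariant law satisfies*
$$\Pr\{\theta'\ne\theta,\ \Delta(P_{\theta'},P_0)\le\delta,\ B\le\alpha\omega\}\le e^{-c\omega}/Z .$$

*(ii) Every weight satisfies $\mathbb E_P[W\,1\{N\le\alpha\omega\}]\le e^{-c\omega}$ whenever $\Delta(P,P_0)\le\delta$.*

**Corollary 1.** *Under Assumption 2, for each $\alpha<\alpha^*(P_0)$ there is $c>0$ such that, with probability tending to one over the data, every stationary exact black-box sampler satisfies*
$$\Pr\{\theta'\ne\theta,\ B\le\alpha\omega\}\le e^{-c\omega}.$$

### 3.4 Ramifications

The gradient condition of Frazier et al. (2024) cannot simply be dropped. Under Assumption 2, an exact black-box sampler with a fixed number of pseudo-observations per parameter value moves with exponentially small probability. The same is true with $0.99\,\alpha^*(P_0)\,\omega$ pseudo-observations. Calls at other parameter values do not help, however many there are and however close they lie.

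## 4 Exact sampling without gradients

### 4.1 The pool weight

Our first construction averages the usual unbiased MMD estimate over a pool of pseudo-observations that is gradually refreshed. Pairs with a small value of $h$ are replaced faster, and this cancels the Jensen gap exactly.

**Algorithm 1 (pool weight).** Fix an integer $M\ge2$.

1. Draw $V_1,\dots,V_M$ independently from $P$.
2. Over the time interval $[0,\omega]$, replace each pair $\{V_i,V_j\}$ by two fresh draws at rate $\{1-h(V_i,V_j)\}/\binom M2$.
3. Let $\hat{\mathsf L}_t$ be the average of $h(V_i,V_j)$ over the pairs in the pool at time $t$. Return $W=\exp(-\int_0^\omega\hat{\mathsf L}_t\,dt)$.

**Theorem 2.** *For every $P$, $Q$ and $\omega>0$, Algorithm 1 satisfies*
$$\mathbb E_PW=F(P),\qquad 0<W\le e^{\omega/(M-1)},\qquad \mathbb E_PN\le M+\frac{2\omega M}{M-1}.$$
*With $M=\lceil\omega\rceil+1$, we have $W\le e$ and $\mathbb E_PN\le3\omega+4$.*

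We use this value of $M$ from now on. For $\omega\ge1$, a run takes $O(\omega^2+n\omega)$ kernel evaluations on average, once $\|Q\psi\|^2$ is stored. This is the order of a single plug-in estimate with $\omega$ pseudo-observations. Since $W$ is bounded, accepting a prior draw with probability $W/e$ also gives perfect samples.

### 4.2 Attaining the threshold

To reach the optimal constant we start from a signed estimator. Fix $\alpha>0$ and set
$$m=\alpha\omega,\qquad\tau=\sqrt{2\omega}/m,\qquad\beta=m\tau^2=2/\alpha .$$
Draw $J\sim\mathrm{Poisson}(m)$ and $U_1,\dots,U_J\sim P$. Let $\xi$ be a centred Gaussian process on $\mathcal Y$ with covariance $h$, and define the real number
$$s=\mathbb E_\xi\prod_{j=1}^J\{1+\mathrm i\tau\xi(U_j)\}.\tag{1}$$

**Lemma 2.** *For every $P$, $\mathbb E_Ps=F(P)$. If $\beta\|S_P\|<1$, then $\mathbb E_Ps^2\le\det(I-\beta S_P)^{-1}$.*

As $P$ and $Q$ approach $P_0$ in $\Delta$, $\|S_P\|$ tends to $\lambda(P_0)$. So $s$ has bounded variance as soon as $\alpha>2\lambda(P_0)$, although it can be negative. Once $\alpha>\alpha^*(P_0)$, the sign can be removed at no first-order cost.

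**Theorem 3.** *Let $0<\alpha_0<\alpha$. There is $C=C(\alpha_0,\alpha)$ such that, for every $Q$ and $\omega\ge1$, there is a weight with the following properties. Its construction uses only $k,Q,\omega,\alpha_0$ and $\alpha$.*

*(i) For every $P$, $0\le W\le C$ and $\mathbb E_PN\le C\omega$.*

*(ii) If $\alpha^*(P_0)\le\alpha_0$, then $\mathbb E_P|N/\omega-\alpha|\to0$ along every sequence with $\omega\to\infty$, $\Delta(P,P_0)\to0$ and $\Delta(Q,P_0)\to0$.*

**Corollary 2.** *Suppose Assumption 2 holds and $\alpha^*(P_0)\le\alpha_0<\alpha$. Let $\tilde\theta$ be given, with $\sqrt\omega\|\tilde\theta-\theta_0\|=O_p(1)$. Run P-MCMC with the weight of Theorem 3 and independent proposals from*
$$q(\theta)\propto(1+\sqrt\omega\|\theta-\tilde\theta\|)^{-d-1}.$$
*This is an exact black-box sampler. The number $N$ of calls in an iteration satisfies $\mathbb E|N/\omega-\alpha|=o_p(1)$. The reciprocal of the stationary acceptance probability is $O_p(1)$. So is the supremum, over $|f|\le1$, of the asymptotic variance of ergodic averages of $f(\theta)$.*

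Here $O_p$ and $o_p$ refer to the law of the data and $\tilde\theta$. Together, Corollaries 1 and 2 identify $\alpha^*(P_0)\,\omega$ as the threshold. Below it, exact chains almost never move. Above it, a bounded number of iterations gives any fixed Monte Carlo accuracy, as measured by asymptotic variance.

### 4.3 Relation to previous results

The Poisson estimator is $W=\prod_{j\le K}(1-\hat{\mathsf L}_j/r)$, where $K\sim\mathrm{Poisson}(r\omega)$ and the $\hat{\mathsf L}_j$ are U-statistics on independent batches of size $b$. Nonnegativity for all $P$ requires $r\ge\sup\|\phi\|^2\ge1/4$. Even when $\mathsf L(P)=0$,
$$\log\mathbb E_PW^2=\frac{\omega\,\mathbb E_P\hat{\mathsf L}_1^2}{r}=\frac{2\omega\iint h^2\,dP\,dP}{r\,b(b-1)} .$$
If the double integral stays away from zero, bounded variance forces $rb^2\gtrsim\omega$. The mean cost $rb\omega$ is then at least of order $\omega^{3/2}$, and at least of order $\omega^2$ for $b=2$.

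Algorithm 1 is an importance-sampled form of the estimator with $r=1$ and $b=2$, in which the pairing is chosen after the draws are seen. In this it resembles sequential sampling of matchings (Rasmussen, 1994).

Theorem 1 uses a change of measure in the tradition of Lai and Robbins (1985). Theorem 3 restores exactness through a rare and expensive correction, as do Nacu and Peres (2005) and Göbel et al. (2024). The correction is a jackknife with bounded coefficients (compare Jiao and Han, 2020). We obtain it by applying Markov's polynomial inequality in the reciprocal sample size, a device that C.-F. Chen et al. (2024) use for random matrices.

## 5 Applications

### 5.1 Discrete simulators

Let $\mathcal Y$ be finite and $k(u,u')=\frac12 1\{u=u'\}$. The second part of Assumption 2 holds if $\Theta$ is compact and convex and $\theta\mapsto P_\theta$ is injective and continuously differentiable, with an injective derivative at $\theta_0$. The generator of such a model has no useful pathwise gradient.

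For binary data with success probability $p_0$,
$$\alpha^*(P_0)=\sup_{p\ne p_0}\frac{(p-p_0)^2}{p_0\log\frac{p_0}p+(1-p_0)\log\frac{1-p_0}{1-p}},\qquad 2\lambda(P_0)=2p_0(1-p_0).$$
At $p_0=1/2$ both constants equal $1/2$. At $p_0=0.01$, Lemma 1 gives $\alpha^*(P_0)>0.39$, while $2\lambda(P_0)<0.02$. The ratio is unbounded as $p_0\to0$. Nonnegativity can therefore multiply the cost by an arbitrarily large factor.

### 5.2 The Gaussian kernel

Let $k(u,u')=\frac12\exp\{-\|u-u'\|^2/(2\sigma^2)\}$ on $\mathbb R^p$. As $\|u\|\to\infty$, $\|\psi(u)-P_0\psi\|^2$ tends to $\frac12+\|P_0\psi\|^2$. Lemma 1 gives
$$0.2\le\alpha^*(P_0)\le0.5$$
for every true law, dimension and bandwidth. With $\omega=n$ and under Assumption 2, the threshold thus lies between $n/5$ and $n/2$ simulations per move. By contrast, $\lambda(P_0)^2\le\iint k^2\,dP_0\,dP_0$, which tends to zero with $\sigma$ when $P_0$ has no atoms.

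## 6 Discussion

For bounded kernels, exact sampling does not require gradients. What they provide in the zig-zag sampler is the ability to move with few simulations per step. Without them, in regular well-specified models, an exact sampler must simulate enough at each new value to rule out every alternative law to the accuracy $F(P)$ that the law's loss demands.

The results have limits. The lower bound uses exactness for all measurable simulators, and does not cover samplers that exploit known smoothness in $\theta$. The weight of Theorem 3 optimises simulator calls only, and we claim no bound on its arithmetic cost, so Algorithm 1 is the one to implement. Corollary 2 does not count the one-off cost of finding $\tilde\theta$. Both weights remain exact under misspecification, but our cost–variance guarantee does not extend to that case. The behaviour at $\alpha=\alpha^*(P_0)$ is open.

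---

# Supplement

## A Proofs of Main Results

### A.1 Lemmas

**Proof of Lemma 1.** The MMD is at most the total variation distance, so Pinsker's inequality gives $\alpha^*\le1/2$.

For a unit vector $v$, let $g=\langle v,\psi-R\psi\rangle$ and $P=(1+tg)R$. Then $\mathrm{MMD}(P,R)\ge t\,Rg^2$ and $\mathrm{KL}(R\|P)=t^2Rg^2/2+O(t^3)$. Letting $t\downarrow0$ gives $\alpha^*\ge2\lambda$.

For $P=0.3R+0.7\delta_u$, the squared MMD is $0.49\|\psi(u)-R\psi\|^2$ and $\mathrm{KL}(R\|P)\le\log(10/3)<1.21$. Finally, Assumption 1 gives $\sup_u\|\psi(u)-R\psi\|\ge1/2$. ∎

**Proof of Lemma 2.** By Wick's formula, $s$ is the sum, over all partial matchings of $\{1,\dots,J\}$, of the product of $-\tau^2h(U_i,U_j)$ over matched pairs. The expected number of matchings with $l$ edges is $m^{2l}/(2^ll!)$. The sum converges absolutely in mean, and
$$\mathbb E_Ps=\sum_l\{-\tau^2m^2\mathsf L(P)/2\}^l/l!=F(P).$$

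Let $\xi'$ be an independent copy of $\xi$. Since $|1+\mathrm ix||1+\mathrm ix'|\le1+(x^2+x'^2)/2$, Tonelli's theorem and the Poisson generating function give
$$\mathbb E_Ps^2\le\mathbb E\exp\{\beta(P\xi^2+P\xi'^2)/2\}.$$
Here $P\xi^2$ is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $S_P$. The right side is therefore $\det(I-\beta S_P)^{-1}$. ∎

The next lemma supplies the alternative law used in the lower bound.

**Lemma 3.** *Let $0\le\alpha<\alpha^*(P_0)$. There are a law $\nu$, a function $\rho$ bounded away from $0$ and $\infty$, and constants $\kappa,\gamma,\delta>0$ such that, whenever $\Delta(P,P_0)\le\delta$ and $\Delta(Q,P_0)\le\delta$,*
$$P\rho\le1,\qquad-P\log\rho\le\kappa,\qquad\mathsf L\{\rho P+(1-P\rho)\nu\}\ge\alpha\kappa+\gamma .$$

*Proof.* Choose $P_1$ with $\mathrm{KL}(P_0\|P_1)<\infty$ and $\mathrm{MMD}^2(P_1,P_0)>\alpha\,\mathrm{KL}(P_0\|P_1)$. Let $\rho_1$ be the density of its absolutely continuous part with respect to $P_0$, so that $\mathrm{KL}(P_0\|P_1)=-P_0\log\rho_1$. Put
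$$P_2=(1-\epsilon)P_1+\epsilon P_0,\qquad\rho=(1-\epsilon)\min\{(1-\epsilon)\rho_1+\epsilon,\ 1/\epsilon\}.$$
Then $P_2=\rho P_0+(1-P_0\rho)\nu$ for some law $\nu$. By dominated convergence, for small $\epsilon$,
$$P_0\rho<1,\qquad\mathrm{MMD}^2\{\rho P_0+(1-P_0\rho)\nu,\ P_0\}>-\alpha P_0\log\rho.\tag{2}$$

Replace $\rho$ by its conditional expectation given $\psi(U)$, where $U\sim P_0$. This changes neither $P_0\rho$ nor the MMD, and by Jensen's inequality it preserves (2). Next approximate $\rho$ in $L^1(P_0)$ by a Lipschitz function of $\psi(u)$ with the same bounds, closely enough that (2) still holds.

Now $\rho$, $\log\rho$ and $\rho\phi$ are Lipschitz in $\psi(u)$. The three quantities in the lemma are thus continuous in $(P,Q)$ for $\Delta$. Take $\kappa$ slightly above $-P_0\log\rho$, and then $\gamma$ and $\delta$ small. ∎

The upper bound needs the Pinsker inequality to be stable when its base point moves.

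**Lemma 4.** *If $\Delta(R,R_0)<\epsilon^2$, then for every $P$,*
$$\mathrm{MMD}(P,R_0)\le\epsilon+[\alpha^*(R_0)\{\mathrm{KL}(R\|P)+\epsilon\}]^{1/2}.$$

*Proof.* Assume $\mathrm{KL}(R\|P)<\infty$. Let $\rho_1$ be the density of the absolutely continuous part of $P$ with respect to $R$, and let $\rho=\min(\rho_1,1/\epsilon)$. Couple $U\sim R$ and $U_0\sim R_0$ so that $\mathbb E\|\psi(U)-\psi(U_0)\|\le\epsilon^2$. Put $\rho_0(U_0)=\mathbb E\{\rho(U)\mid U_0\}$.

Then $P'=P-\rho R+\rho_0R_0$ is a probability measure, and
$$\mathrm{MMD}(P,P')=\|\mathbb E\,\rho(U)\{\psi(U)-\psi(U_0)\}\|\le\epsilon .$$
Using $P'\ge\rho_0R_0$, Jensen's inequality and $\log^+x\le x$ in turn,
$$\mathrm{KL}(R_0\|P')\le-R_0\log\rho_0\le-R\log\rho=\mathrm{KL}(R\|P)+R\log^+(\epsilon\rho_1)\le\mathrm{KL}(R\|P)+\epsilon .$$
The claim follows from the definition of $\alpha^*(R_0)$ and the triangle inequality. ∎

Call $p$ a *polynomial of degree $D$* if $p(P)=\int g\,dP^{\otimes D}$ for some bounded measurable $g$. The bound in the last lemma involves $p$ itself, which may be far smaller than $g$.

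**Lemma 5.** *A polynomial $p$ of degree $D$ has an unbiased estimator $\hat p$ that uses $16D^4$ draws and satisfies $|\hat p|\le2\sup_P|p(P)|$.*

*Proof.* Group the index tuples in $p(\hat P_j)$ by their pattern of ties. This gives
$$\mathbb E_P\,p(\hat P_j)=\sum_\sigma j^{-D}\,j(j-1)\cdots(j-|\sigma|+1)\,g_\sigma(P).$$
The sum is over partitions $\sigma$ of $\{1,\dots,D\}$, and $g_\sigma(P)$ is the integral of $g$ with the arguments in each block identified. Hence $\mathbb E_P\,p(\hat P_j)=f(1/j)$ for a real polynomial $f$ of degree below $D$ with $f(0)=p(P)$.

Let $j_0=4D^2$. Every point of $[0,1/j_0]$ is within $j_0^{-2}$ of some $1/j$ with $j_0\le j\le j_0^2$. For any real polynomial $f$ of degree at most $D$, Markov's inequality on this interval gives $\|f'\|_\infty\le2D^2j_0\|f\|_\infty$. Therefore
$$\|f\|_\infty\le\max_{j_0\le j\le j_0^2}|f(1/j)|+\tfrac12\|f\|_\infty,$$
and so $|f(0)|\le2\max_j|f(1/j)|$.

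By the Hahn–Banach theorem there are coefficients $a_j$, depending only on $D$, with $\sum_j|a_j|\le2$ and $f(0)=\sum_ja_jf(1/j)$ for all such $f$. Take $\hat p=\sum_ja_jp(\hat P_j)$, where $\hat P_j$ uses the first $j$ of $j_0^2$ draws. ∎

### A.2 Main Results

**Proof of Theorem 1.** Take $\rho,\nu,\kappa,\gamma,\delta$ from Lemma 3. Let $a\ge1$ bound the oscillation of $\log\rho$, and set
$$t=\min\Big\{\frac1{2a},\frac{\gamma}{2a^2}\Big\},\qquad c=\frac{t\gamma}{2(1+t)} .$$

**Step 1: Two perturbed simulators.** Let $\Theta_\delta=\{\vartheta:\Delta(P_\vartheta,P_0)\le\delta\}$ and fix a measurable $A\subseteq\Theta_\delta$. For $\vartheta\in A$, put $g_\vartheta=\log\rho-P_\vartheta\log\rho$ and
$$P'_\vartheta=\rho P_\vartheta+(1-P_\vartheta\rho)\nu,\qquad P''_\vartheta=(1-tg_\vartheta)P_\vartheta .$$
Outside $A$, both simulators equal the original one.

Let $\mathbb M$ be $Z$ times the law of a stationary transition, including all its calls, restricted to $\{\theta\notin A,\ \theta'\in A\}$. Let $(\vartheta_i,U_i)$, $i\le N_A$, be the calls with parameter in $A$ and their outputs. Define
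$$\Lambda'=\prod_{i\le N_A}\rho(U_i),\qquad\Lambda''=\prod_{i\le N_A}\{1-tg_{\vartheta_i}(U_i)\}.$$

On $\{\theta\notin A\}$, the unnormalised initial law $F(P_\theta)\pi(d\theta)\Gamma(dz\mid\theta,P_\theta)$ is the same for all three simulators. Changing measure call by call, $\int\Lambda'\,d\mathbb M$ is at most the unnormalised mass that enters $A$ under $P'$. By invariance, that mass is at most $\int_AF(P'_\vartheta)\pi(d\vartheta)$. The same argument applies to $P''$. Lemma 3 and $F\le1$ now give
$$\int\Lambda'\,d\mathbb M\le\pi(A)e^{-\omega(\alpha\kappa+\gamma)},\qquad\int\Lambda''\,d\mathbb M\le\pi(A).\tag{3}$$

**Step 2: Cancelling the fluctuations.** Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$,
$$t\log\rho+\log(1-tg_\vartheta)\ge tP_\vartheta\log\rho-t^2a^2\ge-(t\kappa+t^2a^2).$$
So $(\Lambda')^t\Lambda''\ge\exp\{-\alpha\omega(t\kappa+t^2a^2)\}$ on $\{N_A\le\alpha\omega\}$. Apply Hölder's inequality to $(\Lambda')^{t/(1+t)}(\Lambda'')^{1/(1+t)}$ and use (3) and $\alpha\le1$:
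$$\mathbb M(N_A\le\alpha\omega)\le\pi(A)\exp\Big\{-\frac{\omega t(\gamma-\alpha ta^2)}{1+t}\Big\}\le\pi(A)e^{-c\omega}.\tag{4}$$

**Step 3: Shrinking the cells.** Partition $\Theta_\delta$ by the dyadic cubes of side $2^{-l}$, and let $A_l(\theta')$ be the cell containing $\theta'$. Summing (4) over the cells gives
$$\Pr\{\theta'\in\Theta_\delta,\ \theta\notin A_l(\theta'),\ N_{A_l(\theta')}\le\alpha\omega\}\le e^{-c\omega}/Z .$$
A transition makes finitely many calls. So if $\theta'\in\Theta_\delta$ and $\theta'\ne\theta$, then for all large $l$ we have $\theta\notin A_l(\theta')$ and $N_{A_l(\theta')}=B$. Fatou's lemma proves (i).

For (ii), let $\mathbb M$ be the law of a run under $P$, weighted by $W$, and form $\Lambda'$ and $\Lambda''$ from all $N$ draws. Since $W\ge0$, we have $\int\Lambda'\,d\mathbb M\le F(P')$ and $\int\Lambda''\,d\mathbb M\le F(P'')$. Thus (3) holds with $\pi(A)$ replaced by $1$, and Step 2 applies unchanged. ∎

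**Proof of Theorem 2.** The rates are nonnegative and sum to $1-\hat{\mathsf L}_t$. Also
$$\hat{\mathsf L}_t=\frac{\|\sum_i\phi(V_i)\|^2-\sum_i\|\phi(V_i)\|^2}{M(M-1)}\ge-\frac1{M-1}.$$
This gives the bounds on $W$ and on $\mathbb E_PN$.

A run with $K$ replacements is described by the ordered jump times, the $K$ pairs of pool positions, and the $M+2K$ draws. Let $(X_l,X_l')$ be the pair removed at the $l$th jump. With respect to Lebesgue measure, counting measure and $P^{\otimes(M+2K)}$, the run has density
$$\exp\Big\{-\int_0^\omega(1-\hat{\mathsf L}_t)\,dt\Big\}\prod_{l=1}^K\frac{1-h(X_l,X_l')}{\binom M2}.$$
Multiplying by $W$ turns the exponential into $e^{-\omega}$.

Once the positions are fixed, the removed pairs are disjoint pairs of coordinates of $P^{\otimes(M+2K)}$. Each numerator therefore integrates to $1-\mathsf L(P)$. Summing over positions and integrating over times,
$$\mathbb E_PW=\sum_{K\ge0}e^{-\omega}\frac{\omega^K}{K!}\{1-\mathsf L(P)\}^K=F(P).\qquad∎$$

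**Proof of Theorem 3.** We restrict $s$ to an event on which it is positive, control the resulting bias for every $P$, and then remove that bias. Below, $c$ and $C$ denote positive constants that depend only on $(\alpha_0,\alpha)$.

**Step 1: Constants and the good event.** Set $\gamma=(1-\alpha_0/\alpha)/2$. Choose $\epsilon_0\in(0,1/2)$ with $(1-\gamma)/(1-\epsilon_0)^2\le1-\gamma/2$. Then choose $\delta\in(0,1/2)$ so small that
$$(1+\delta)(\alpha_0+10\delta)/\alpha\le1-\gamma,\qquad4\beta\delta\le\gamma\epsilon_0,\tag{5}$$
and, for all $x\in[\epsilon_0/\beta,1]$,
$$(1-\delta)\alpha\{(x-\delta-\sqrt{3\delta})_+^2/\alpha_0-\sqrt{3\delta}\}\ge x^2.\tag{6}$$

Call $Q$ *admissible* if $\Delta(Q,R_0)\le\delta$ for some $R_0$ with $\alpha^*(R_0)\le\alpha_0$. If $Q$ is not admissible, or if $\omega$ is below a constant, we use Algorithm 1. So assume that $Q$ is admissible and $\omega$ is large.

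For a unit vector $v$, the function $\langle v,\phi\rangle^2$ is $2$-Lipschitz in $\psi$. If $\Delta(R,Q)\le\delta$, Lemma 1 therefore gives $\|S_R\|\le\lambda(R_0)+\delta^2+4\delta\le\alpha_0/2+5\delta$. By (5),
$$(1+\delta)\beta\|S_R\|\le1-\gamma\quad\text{whenever }\Delta(R,Q)\le\delta.\tag{7}$$
For the sample in (1), define
$$\mathcal G=\{|J-m|\le\delta m,\ \Delta(\hat P_J,Q)\le\delta\},\qquad G(P)=\mathbb E_P[s1_{\mathcal G}].$$

**Step 2: On $\mathcal G$, the estimator $s$ is bounded and positive.** Put $x_j=\tau\phi(U_j)$. Take $y\in\mathcal H$ with $\|y\|\le\epsilon_0/\tau$, and let $y_j=\langle y,x_j\rangle$, so that $|y_j|\le\epsilon_0$. Let $X$ be a standard Gaussian vector on the span of $y,x_1,\dots,x_J$. Then $s=\mathbb E\prod_j(1+\mathrm i\langle X,x_j\rangle)$. Shifting the Gaussian integral by $\mathrm iy$ gives
$$s=e^{\|y\|^2/2}\prod_j(1-y_j)\cdot\Xi(y),\qquad\Xi(y)=\mathbb E\Big[e^{-\mathrm i\langle X,y\rangle}\prod_j(1+\mathrm i\zeta_j)\Big],\tag{8}$$
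where $\zeta_j=\langle X,x_j\rangle/(1-y_j)$.

Let $A_y=\sum_jx_j\otimes x_j/(1-y_j)^2$. On $\mathcal G$, (7) gives $\|A_y\|\le1-\gamma/2$, and also $\operatorname{tr}A_y\le8\beta$. Hence
$$|\Xi(y)|\le\mathbb E\,e^{\sum_j\zeta_j^2/2}=\det(I-A_y)^{-1/2}\le C_1:=e^{8\beta/\gamma}.\tag{9}$$
Taking $y=0$ shows that $|s|\le C_1$ on $\mathcal G$.

For positivity, consider the map $\Phi(y)=\sum_jx_j/(1-y_j)$ on the ball $\|y\|\le\epsilon_0/\tau$. Its derivative is $A_y$, and by (5),
$$\|\Phi(0)\|=\tau J\|\mu_{\hat P_J}\|\le2\beta\delta/\tau\le\gamma\epsilon_0/(2\tau).$$
So $\Phi$ is a contraction of the ball into itself. At its fixed point, $\langle X,y\rangle=\sum_j\zeta_j$. Since $\Xi(y)$ is real,
$$\Xi(y)=\mathbb E\Big[\prod_j(1+\zeta_j^2)^{1/2}\cos\sum_j(\zeta_j-\arctan\zeta_j)\Big]\ge1-\frac13\sum_j\mathbb E\big[e^{\sum_l\zeta_l^2/2}|\zeta_j|^3\big].$$
Here we used $\cos x\ge1-|x|$ and $|x-\arctan x|\le|x|^3/3$.

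Weighting by $e^{\sum_l\zeta_l^2/2}$ changes the covariance of $X$ to $(I-A_y)^{-1}$, with total mass at most $C_1$. Under that covariance, each $\zeta_j$ has variance at most $8\tau^2/\gamma$. Thus $\Xi(y)\ge1-CJ\tau^3\ge1-C\omega^{-1/2}>0$. By (8), $0<s\le C_1$ on $\mathcal G$.

**Step 3: $G(P)\le C_1F(P)$ for every $P$.** Suppose first that $\|\mu_P\|\le\epsilon_0/\beta$. Then $y=\sqrt{2\omega}\,\mu_P$ satisfies $\tau\|y\|=\beta\|\mu_P\|\le\epsilon_0$. By (8) and (9),
$$G(P)\le C_1e^{\omega\mathsf L(P)}\,\mathbb E_P\prod_j(1-y_j)=C_1e^{\omega\mathsf L(P)}e^{-2\omega\mathsf L(P)}=C_1F(P).$$

Now suppose that $\|\mu_P\|>\epsilon_0/\beta$. This is where the full Pinsker constant is needed. We use the argument of Csiszár (1984). Fix $j\ge(1-\delta)m$ and condition $j$ draws on $\{\Delta(\hat P_j,Q)\le\delta\}$, assuming that this event has positive probability. The common conditional marginal $R$ is the conditional mean of $\hat P_j$, so $\Delta(R,Q)\le\delta$ by convexity. Relative entropy to a product measure is superadditive, so
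$$-\log\Pr\{\Delta(\hat P_j,Q)\le\delta\}\ge j\,\mathrm{KL}(R\|P).$$
We have $\Delta(R,R_0)<3\delta$ and $\mathrm{MMD}(P,R_0)\ge\|\mu_P\|-\delta$. Lemma 4 and (6) then give $j\,\mathrm{KL}(R\|P)\ge\omega\mathsf L(P)$. Hence $\Pr(\mathcal G)\le F(P)$, and again $G(P)\le C_1F(P)$.

**Step 4: A pilot test makes the relative bias uniformly small.** Let $\ell=\lceil\sqrt\omega\rceil$, and fix $0<\delta_1\le\delta/4$ with $4\delta_1^2<\alpha\delta^2/8$. An independent pilot sample of size $\ell$ *passes* if $\Delta(\hat P_\ell,Q)\le\delta_1$. Let $T(P)$ be the probability that it passes, and put
$$r(P)=T(P)\{G(P)/F(P)-1\},\qquad\bar\Delta(P)=\mathbb E_P\Delta(\hat P_\ell,Q).$$
We claim that
$$\sup_P|r(P)|\le Ce^{-c\sqrt\omega}.\tag{10}$$

Changing one draw changes $\Delta(\hat P_j,Q)$ by at most $1/j$. If $\bar\Delta(P)>2\delta_1$, McDiarmid's inequality gives $T(P)\le e^{-2\ell\delta_1^2}$, and Step 3 gives the bound in (10).

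Suppose instead that $\bar\Delta(P)\le2\delta_1$. By convexity, $\Delta(P,Q)\le2\delta_1$ and $\mathbb E_P\Delta(\hat P_j,Q)\le\delta/2$ for all $j\ge\ell$. McDiarmid's inequality and the Poisson tail bound give $\Pr(\mathcal G^c)\le3e^{-m\delta^2/4}$. Lemma 2 and (7) give $\mathbb E_Ps^2\le C$. By the Cauchy–Schwarz inequality,
$$|G(P)-F(P)|=|\mathbb E_P[s1_{\mathcal G^c}]|\le Ce^{-\alpha\delta^2\omega/8}.$$
Since $F(P)\ge e^{-4\delta_1^2\omega}$, the bound in (10) holds in this case too.

**Step 5: A small unbiased estimator of $r$.** Let $K=\lceil e^2\omega\rceil$ and $t_K=\sum_{j>K}\omega^j/j!$, so that $t_K\le e^{-K}$. Write
$$r=p+TG\sum_{j>K}\frac{(\omega\mathsf L)^j}{j!},\qquad p=T\Big\{G\sum_{j\le K}\frac{(\omega\mathsf L)^j}{j!}-1\Big\}.$$
Because $J\le2m$ on $\mathcal G$, the functional $p$ is a polynomial of degree at most $\ell+2m+2K=O(\omega)$. Also $|p|\le|r|+C_1t_K$. Lemma 5 gives an unbiased estimator of $p$ that uses $O(\omega^4)$ draws.

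For the remainder, draw an integer $j>K$ with probability $\omega^j/(j!\,t_K)$; its mean is $O(\omega)$. Multiply $t_K$ by independent copies of the pilot indicator, of $s1_{\mathcal G}$, and of $j$ values $h(U,U')$. This product is unbiased for the remainder and is bounded by $C_1t_K$.

Adding the two estimators gives an unbiased $\hat r$ with $|\hat r|\le Ce^{-c\sqrt\omega}$ and mean cost $O(\omega^4)$.

**Step 6: The weight.** Let $\eta=\omega^{-4}$, so that $|\hat r|\le\eta$ for large $\omega$. Let $W_0$ denote an independent run of Algorithm 1.

- With probability $1-\eta$, run the pilot. Return $s1_{\mathcal G}$ if it passes and $W_0$ otherwise.
- With probability $\eta$, return $W_0\{1-(1-\eta)\hat r/\eta\}$.

The output lies in $[0,\max(C_1,2e)]$. The first branch has mean $TG+(1-T)F=F(1+r)$. Therefore
$$\mathbb E_PW=(1-\eta)F(1+r)+F\{\eta-(1-\eta)r\}=F .$$
The second branch adds $O(1)$ to the mean cost. So $\mathbb E_PN\le C\omega$, which proves (i), and
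$$\mathbb E_P|N/\omega-\alpha|\le C\{1-T(P)\}+C\omega^{-1/2}.$$

Along a sequence as in (ii), $Q$ is eventually admissible with $R_0=P_0$. Couple the pilot with $\ell$ draws from $P_0$, whose empirical law is $\hat P_{0,\ell}$. Then
$$\delta_1\{1-T(P)\}\le\bar\Delta(P)\le\Delta(P,P_0)+\mathbb E\Delta(\hat P_{0,\ell},P_0)+\Delta(P_0,Q)\to0,$$
which proves (ii). ∎

### A.3 Corollaries

Under Assumption 2, $\Delta(Q,P_0)\to0$ almost surely. The quantity $e_n=\sqrt\omega\,\mathrm{MMD}(Q,P_0)$ is $O_p(1)$, because $\mathbb Ee_n^2\le\omega/n$. With $x=\sqrt\omega(\theta-\theta_0)$,
$$(c_1\|x\|-e_n)_+^2\le\omega\mathsf L(P_\theta)\le(c_2\|x\|+e_n)^2.\tag{11}$$
Integrating over $\|x\|\le1$ shows that $1/Z=O_p(\omega^{d/2})$.

**Proof of Corollary 1.** Take $\delta$ from Theorem 1. The set $\Theta_\delta$ contains a fixed ball around $\theta_0$. By (11), with probability tending to one, its complement has posterior mass at most $e^{-c'\omega}/Z$ for some $c'>0$. Add this to the bound in Theorem 1(i), and absorb $1/Z$ by reducing the constant in the exponent. ∎

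**Proof of Corollary 2.** Proposals outside $\Theta$ are rejected without any call. The invariant law is the proposal law of $(\theta,W)$ weighted by $w=\pi(\theta)W/\{Zq(\theta)\}$, and it has the form required by Definition 1. The proposal concentrates at $\theta_0$, so the claim about $N$ follows from the two parts of Theorem 3.

Let $\mathbb E$ now denote expectation under the proposal, so that $\mathbb Ew=1$. Since $W\le C$, we have $\mathbb E_PW^2\le CF(P)$. By (11),
$$\chi:=\mathbb Ew^2\le\frac{C}{Z^2\omega^d}\int_{\mathbb R^d}(1+\|x\|+\sqrt\omega\|\tilde\theta-\theta_0\|)^{d+1}e^{-(c_1\|x\|-e_n)_+^2}\,dx=O_p(1).$$

Put $v=\min(w,1)$ and $a=\mathbb Ev$, and read $w^2/v$ as $0$ when $w=0$. Then $\mathbb E[w^2/v]\le1+\chi$, and the Cauchy–Schwarz inequality gives $a\ge1/(1+\chi)$. Write primes for an independent proposal. The stationary acceptance probability is
$$\mathbb E\min(w,w')\ge\mathbb E[vv']=a^2\ge(1+\chi)^{-2}.$$

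For a reversible chain with Dirichlet form $\mathcal E$, the asymptotic variance of a centred function $\bar f$ equals $\sup_g\{4\langle\bar f,g\rangle-2\mathcal E(g)\}-\langle\bar f,\bar f\rangle$, with inner products under the invariant law (see Sherlock, 2024, equation (8), where it is used for similar bounds). Let $\bar g=\mathbb E[vg]/a$ and $V=\mathbb E[v(g-\bar g)^2]$. Then
$$\mathcal E(g)=\tfrac12\mathbb E[\min(w,w')(g-g')^2]\ge aV,$$
$$\langle\bar f,g\rangle=\mathbb E[w\bar f(g-\bar g)]\le\|\bar f\|_\infty\{(1+\chi)V\}^{1/2}.$$
Maximising over $V$ bounds the asymptotic variance by $2\|\bar f\|_\infty^2(1+\chi)/a$. For $|f|\le1$, this is at most $8(1+\chi)^2=O_p(1)$. ∎
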